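\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\myParagraph}[1]{\textbf{#1.}}
\newtheorem{mydef}{Definition}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myproposition}{Proposition}
\newtheorem{myproblem}{Problem}

\title{\LARGE\bf A Single Comparison Proves the Guarantees for\\ Resilient Active Information Gathering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of robots that gathers information may lose up to $\alpha$ of its members to an attacker. Schlotfeldt, Tzoumas, Thakur, and Pappas gave a planning algorithm for this setting, with three guarantees for normalized non-decreasing objectives. If its attack-free subproblems are solved exactly, the algorithm retains a fraction $(1-c)^2$ of the optimum, where $c$ is the total curvature. For submodular objectives of curvature $\kappa$, it retains at least $1-\kappa$ and at least $1/(1+\alpha)$. The original proof derives the three bounds separately. We obtain all of them, under the same assumptions, from one comparison of two lists of sets. The comparison also improves the two submodular bounds to $(1+(1-\kappa)\alpha)/(1+\alpha)$. An example shows that this is the algorithm's exact worst-case ratio, and that $(1-c)^2$ is its best guarantee in terms of $c$ alone.
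\end{abstract}

\section{Introduction}

Robot teams are often sent to collect measurements in places where some of the robots will be lost. Examples include:
\begin{itemize}
\item \textit{Monitoring}: a contaminated site damages the sensors that are mapping it;
\item \textit{Tracking}: a hostile target jams some of its pursuers.
\end{itemize}
If the survivors cannot re-plan, then the plans made at the start must remain useful after any admissible loss.

Schlotfeldt, Tzoumas, Thakur, and Pappas~\cite{source} formulated this task as \textit{resilient active information gathering}. Against $\alpha$ losses, their algorithm lets the $\alpha$ individually best robots act alone, as ``bait,'' while the others plan jointly. Their main theorem~\cite[Theorem~1]{source} gives three approximation bounds and a bound on communication. The purpose of this paper is to give a simpler proof of that theorem.

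\myParagraph{Related work}
Set function maximization under worst-case removals is studied in~\cite{orlin,tz17,bog17,bog18,tz18}. The proof in~\cite{source} adapts those of Tzoumas et al.~\cite{tz17,tz18}, and consists of three derivations supported by four lemmas and a corollary. The two derivations that involve curvature split the whole surviving team into single robots. The third introduces an auxiliary ratio that measures the damage to the jointly planning robots, proves two lower bounds in terms of this ratio, and balances them by cases. A similar balancing appears in~\cite{bog17,bog18}.

Later work keeps the bounds separate. Zhou et al.~\cite{zhou} and Hwang et al.~\cite{hwang} take the larger of a curvature bound and a cardinality bound in related problems. The journal version~\cite{journal} of~\cite{source} states the same three bounds, and leaves their tightness open. Corah~\cite{corah} gives a simple curvature bound for a different algorithm, which selects every element by the bait rule.

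Several of our ingredients are borrowed. From~\cite{source,tz17} we take the use of the non-bait robots as a benchmark (see also~\cite{orlin}), and the observation that surviving bait robots outnumber or equal the removed non-bait robots and are individually at least as valuable. The communication protocol is that of~\cite{source}. Our Lemma~\ref{lem} is a routine consequence of the definitions; its two constants correspond to the generalized curvature and the inverse curvature used in~\cite{bog18}. Finally, counting one element at full value and discounting the rest is the idea behind an inequality of Iyer, Jegelka, and Bilmes~\cite{iyer}, which compares a submodular function with the sum of its singleton values. For $\alpha+1$ elements, their constant is our submodular constant. The proofs below invoke none of these works.

\myParagraph{Contributions}
The paper offers the following:
\begin{itemize}
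\item (\textit{Proof}) We treat the surviving non-bait robots as \textit{one} block, and add blocks starting from the most valuable. This gives all three bounds at once, with no auxiliary ratio and no balancing of cases (Appendices~\ref{app:lem} and~\ref{app:thm}).
\item (\textit{Sharper bound}) With no further work, the proof replaces the two submodular bounds by one that dominates both (Theorem~\ref{thm}).
\item (\textit{Tightness}) For this algorithm, the new submodular bound is tight, and the total curvature bound is tight as $\alpha\to\infty$ (Proposition~\ref{prop}). This part is not needed for the theorem.
\end{itemize}

\myParagraph{Notation}
For a set function $f$, we write $f(v)$ for $f(\{v\})$, and $f(v|\calB)\triangleq f(\calB\cup\{v\})-f(\calB)$.

\section{Problem Statement}

We recall the setting of~\cite{source}.

\subsection{Basic definitions}

\paragraph{Robots}
The team is a finite set $\calV$ with a connected communication network. Each robot $i$ selects a \textit{plan} $u_i$, which specifies its control inputs over a horizon $T$, from an admissible set of its own. For $\calS\subseteq\calV$, let $u(\calS)\triangleq(u_i)_{i\in\calS}$.

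\paragraph{Target and sensors}
The robots take noisy linear measurements of a target with linear dynamics, and a Kalman filter estimates the target's state. The plans of the active (non-removed) robots determine the filter's error covariances $\Sigma_1,\ldots,\Sigma_T$.

\paragraph{Information objective function}
The objective is a function of these covariances. We denote its value by $J(u(\calS))$ when $\calS$ is the active set. The proof of Theorem~\ref{thm} uses no property of the filter: it needs only that this value depends on the active robots and their plans alone.

\subsection{Resilient active information gathering}

\begin{myproblem}[\cite{source}]\label{prob}
Given an integer $0\le\alpha\le|\calV|$, find plans that attain
\begin{equation}
J^\star\triangleq\max_{u(\calV)}\;\min_{\calA\subseteq\calV,\;|\calA|\le\alpha}J(u(\calV\setminus\calA)).
\end{equation}
\end{myproblem}

\section{Algorithm for\\ Resilient Active Information Gathering}

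\subsection{The algorithm of Schlotfeldt et al.}

Algorithm~\ref{alg} is the algorithm of~\cite{source}. We allow ties in step~2, and they may be broken arbitrarily.

\begin{algorithm}[t]
\caption{Algorithm of~\cite{source} for Problem~\ref{prob}.}\label{alg}
\begin{algorithmic}[1]
\STATE Every robot $i$ computes $q_i\triangleq\max_{u_i}J(u(\{i\}))$.
\STATE The team selects a bait set $\calL$ of size $\alpha$, with $q_i\ge q_j$ whenever $i\in\calL$ and $j\in\calR\triangleq\calV\setminus\calL$.
\STATE Every robot $i\in\calL$ takes a plan that attains $q_i$.
\STATE The robots in $\calR$ take plans that maximize $J(u(\calR))$.
\end{algorithmic}
\end{algorithm}

\subsection{Intuition behind the analysis}

The robots in $\calR$ are together worth at least $J^\star$. For each robot that the attacker takes from $\calR$, it must spare a bait robot that is individually at least as good. Thus $\calR$ splits into at most $\alpha+1$ blocks, each matched by a surviving block of no smaller value: the untouched part of $\calR$ is matched by itself, and each removed robot by a bait robot.

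When blocks are united one by one, the first contributes exactly its value, and only the later ones are affected by curvature. We therefore start with the most valuable surviving block, which carries at least a share $1/(1+\alpha)$ of the sum of the surviving blocks' values.

\section{Performance Guarantees}

The guarantees involve two measures of how far a set function is from being additive.

\subsection{Curvature and total curvature}

\begin{mydef}[Monotonicity and submodularity]
A function $f:2^\calV\to\mathbb{R}$ is \emph{normalized} if $f(\emptyset)=0$, and \emph{non-decreasing} if all gains $f(v|\calB)$ are non-negative. It is \emph{submodular} if $f(v|\calB)\ge f(v|\calB')$ whenever $\calB\subseteq\calB'\subseteq\calV\setminus\{v\}$.
\end{mydef}

\begin{mydef}[Curvature~\cite{conforti}]\label{def:k}
For a normalized non-decreasing submodular $f$, the \emph{curvature} is the least $\kappa\in[0,1]$ such that, for all $v\in\calV$,
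\[
f(v|\calV\setminus\{v\})\ge(1-\kappa)f(v).
\]
\end{mydef}

\begin{mydef}[Total curvature~\cite{svw}]\label{def:c}
For a non-decreasing $f$, the \emph{total curvature} is the least $c\in[0,1]$ such that, for all $v\in\calV$ and all $\calB,\calB'\subseteq\calV\setminus\{v\}$,
\[
f(v|\calB)\ge(1-c)f(v|\calB').
\]
\end{mydef}

These are the definitions used in~\cite{source} with the denominators cleared, so that zero gains need no special treatment.

\subsection{Performance analysis for Algorithm~\ref{alg}}

\begin{mytheorem}[Performance of Algorithm~\ref{alg}]\label{thm}
Run Algorithm~\ref{alg} on an instance of Problem~\ref{prob}, with steps~1 and~4 solved exactly by a method that takes $\rho$ communication rounds. Let $u(\calV)$ be the returned plans, and suppose that
\[
f(\calS)\triangleq J(u(\calS)),\qquad \calS\subseteq\calV,
\]
is normalized and non-decreasing.
\begin{enumerate}
\item (Approximation performance) For every $\calA\subseteq\calV$ with $|\calA|\le\alpha$, and so for a worst-case removal:
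\begin{itemize}
\item if $f$ is submodular with curvature $\kappa$, then
\begin{align}
f(\calV\setminus\calA)&\ge\frac{1+(1-\kappa)\alpha}{1+\alpha}\,J^\star\label{eq:sharp}\\
&\ge\max\Big(1-\kappa,\frac{1}{1+\alpha}\Big)J^\star;\label{eq:sub}
\end{align}
\item if $f$, submodular or not, has total curvature $c$, then
\begin{equation}\label{eq:mon}
f(\calV\setminus\calA)\ge(1-c)^2J^\star.
\end{equation}
\end{itemize}
\item (Communication rounds) At most $2|\calV|+\rho$ rounds are used in total.
\end{enumerate}
\end{mytheorem}

Ineqs.~\eqref{eq:sub} and~\eqref{eq:mon}, together with part~2, are~\cite[Theorem~1]{source}. We add two comments.

\setcounter{paragraph}{0}
\paragraph{Dependence on the plans}
As in the proof in~\cite{source}, the curvatures are those of $J$ as a function of the active set, with the returned plans held fixed. The bounds are non-increasing in $\kappa$ and $c$, so they also hold if the curvatures are taken to be the largest over all plans.

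\paragraph{Size of the improvement}
The factor in~\eqref{eq:sharp} is strictly larger than that in~\eqref{eq:sub} when $0<\kappa<1$ and $\alpha\ge1$. For $\kappa=1/2$ and $\alpha=1$, it is $3/4$ instead of $1/2$.

The next result limits what any analysis of Algorithm~\ref{alg} can achieve. By the \textit{ratio} of an instance we mean $\min_{|\calA|\le\alpha}f(\calV\setminus\calA)/J^\star$.

\begin{myproposition}[Tightness for Algorithm~\ref{alg}]\label{prop}
Let $\epsilon>0$. There are instances of Problem~\ref{prob} that satisfy the assumptions of Theorem~\ref{thm}, on which Algorithm~\ref{alg} meets no ties, as follows:
\begin{itemize}
\item for each $\kappa\in[0,1]$ and $\alpha\ge1$, a submodular instance with curvature $\kappa$ and ratio at most
\[
\frac{1+(1-\kappa)\alpha}{1+\alpha}+\epsilon;
\]
\item for each $c\in[0,1)$ and $\alpha\ge2$, an instance with total curvature $c$ and ratio at most
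\[
\frac{1+(\alpha-1)(1-c)}{1+(\alpha-1)/(1-c)}+\epsilon.
\]
This fraction tends to $(1-c)^2$ as $\alpha\to\infty$.
\end{itemize}
\end{myproposition}

\section{Concluding Remarks \& Future Work}

The three approximation bounds of~\cite{source} are consequences of one inequality, ineq.~\eqref{eq:main} below. Its proof uses the optimality of step~4 only to obtain $f(\calR)\ge J^\star$. Hence, if that step is solved within a factor $\gamma\in(0,1]$, the approximation bounds hold after multiplication by $\gamma$.

Proposition~\ref{prop} addresses the tightness question of~\cite{journal} for Algorithm~\ref{alg} only, and its objectives are constructed for the purpose. It leaves open what other algorithms can guarantee, and whether Algorithm~\ref{alg} does better on particular objectives such as mutual information.

\appendices

\section{Preliminary Lemma}\label{app:lem}

\myParagraph{Notation}
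Ineq.~\eqref{eq:mon} is trivial for $c=1$, so for that bound we assume $c<1$. Set
\begin{equation}\label{eq:ab}
(a,b)\triangleq
\begin{cases}
(1-\kappa,\;1)&\text{for ineqs.~\eqref{eq:sharp} and~\eqref{eq:sub}},\\
\big(1-c,\;\tfrac{1}{1-c}\big)&\text{for ineq.~\eqref{eq:mon}}.
\end{cases}
\end{equation}
In both cases, $0\le a\le1\le b$.

\begin{mylemma}\label{lem}
For disjoint sets $\calX,\calZ\subseteq\calV$,
\[
a\,f(\calX)\le f(\calZ\cup\calX)-f(\calZ)\le b\,f(\calX).
\]
\end{mylemma}

\noindent\textit{Proof of Lemma~\ref{lem}:}
Insert the elements of $\calX$ one at a time, both into $\emptyset$ and into $\calZ$. If $\calB$ is the set of elements inserted before $v$, it suffices to show
\[
a\,f(v|\calB)\le f(v|\calZ\cup\calB)\le b\,f(v|\calB)
\]
and to sum over $v$. For total curvature, both inequalities are Definition~\ref{def:c}. For submodular $f$, the right one is submodularity, and the left one follows from
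\[
f(v|\calZ\cup\calB)\ge f(v|\calV\setminus\{v\})\ge a f(v)\ge a f(v|\calB).\quad\blacksquare
\]

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

\subsection{Proof of part 1 (approximation performance)}

Whatever the plans, the attacker may remove $\calL$, and step~4 maximizes the value that is then left. Hence $J^\star\le f(\calR)$.

Let $v_1,\ldots,v_k$ be the robots in $\calA\setminus\calL$, so $0\le k\le\alpha$. Since $|\calL|\ge|\calA|$, there are $k$ distinct robots $\ell_1,\ldots,\ell_k$ in $\calL\setminus\calA$. Consider the two lists of blocks
\[
\begin{array}{cccc}
\calR\setminus\calA,&\{\ell_1\},&\ldots,&\{\ell_k\},\\[2pt]
\calR\setminus\calA,&\{v_1\},&\ldots,&\{v_k\}.
\end{array}
\]
The blocks in each list are disjoint. The upper ones lie in $\calV\setminus\calA$, and the lower ones have union $\calR$. No lower block has a larger value of $f$ than the block above it, because steps~1--3 give $f(v_j)\le q_{v_j}\le q_{\ell_j}=f(\ell_j)$.

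Pick an upper block of largest value $m$, and let $s$ be the sum of the values of the other $k$ upper blocks, so that $s\le\alpha m$. Form the union of each list one block at a time, starting in the column of the picked block. Lemma~\ref{lem}, applied to each later block, and monotonicity give
\[
f(\calV\setminus\calA)\ge m+as,\qquad J^\star\le f(\calR)\le m+bs.
\]
Moreover,
\begin{multline*}
(1+b\alpha)(m+as)-(1+a\alpha)(m+bs)\\
=(b-a)(\alpha m-s)\ge0.
\end{multline*}
Therefore
\begin{equation}\label{eq:main}
f(\calV\setminus\calA)\ge\frac{1+a\alpha}{1+b\alpha}\,J^\star.
\end{equation}
Since $0\le a\le b$, this factor is at least $a/b$ and at least $1/(1+b\alpha)$. Substituting~\eqref{eq:ab} gives ineqs.~\eqref{eq:sharp}, \eqref{eq:sub}, and~\eqref{eq:mon}.\hfill$\blacksquare$

\subsection{Proof of part 2 (communication rounds)}

Steps~1 and~3 are local, and step~4 takes $\rho$ rounds. For step~2, fix a rooted spanning tree of the network. Once a non-root robot has heard from its children, it sends its parent all the pairs $(i,q_i)$ that it holds. The root then selects $\calL$ and passes it down the tree. Each edge carries one message in each direction, so $2(|\calV|-1)$ rounds suffice for this step.\hfill$\blacksquare$

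\section{Proof of Proposition~\ref{prop}}

Take $(a,b)$ from~\eqref{eq:ab}. Let $\calV=\{1,\ldots,n\}$, with $n=2\alpha+1$ for the submodular instance and $n=2\alpha$ for the total curvature instance. Any connected network may be used.

\setcounter{paragraph}{0}
\paragraph{The instance}
A plan is a color. Robots $1,\ldots,\alpha$ may be red or blue. Robots $\alpha+1,\ldots,2\alpha$ must be blue, and robot $2\alpha+1$, if present, must be red. Put $g_\lambda(0)=0$ and $g_\lambda(j)=1+\lambda(j-1)$ for $j\ge1$. If the active set has $p$ blue robots and $r$ red robots, and $r'$ of the red ones have index at most $\alpha$, let
\[
J=g_b(p)+g_a(r)+\epsilon r'.
\]

This objective fits the model of Problem~\ref{prob}. Take $T=1$ and a static target with one independent standard Gaussian coordinate for each robot--color pair. Each active robot measures the coordinate of its own pair, with independent noise of variance~$1$. Then $\Sigma_1$ is diagonal, with entry $1/2$ at the measured coordinates and $1$ elsewhere, so $J$ is a function of $\Sigma_1$.

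\paragraph{The algorithm's output}
We have $q_i=1+\epsilon$ for $i\le\alpha$, attained only by red, and $q_i=1$ for $i>\alpha$. Thus $\calL=\{1,\ldots,\alpha\}$, and these robots choose red. The other robots have no choice.

\paragraph{Curvature}
Fix any coloring. The gain of a blue robot is $1$ if no other blue robot is present, and $b$ otherwise. The gain of a red robot is likewise $1$ or $a$, plus $\epsilon$ if its index is at most~$\alpha$. So $J$ is normalized and non-decreasing, and it is submodular when $b=1$. Each robot's smaller gain is at least $a$ times its larger gain, so the curvature, or the total curvature, is at most $1-a$. For the returned coloring it equals $1-a$: robot $2\alpha+1$ attains this value in the submodular instance, and any of the $\alpha\ge2$ blue robots attains it in the other.

\paragraph{The ratio}
Removing the $\alpha$ blue robots from the output leaves the value $g_a(n-\alpha)+\epsilon\alpha$. If robots $1,\ldots,\alpha$ choose blue instead, then every set of $n-\alpha$ robots has value $g_b(n-\alpha)$. (In the submodular instance, $b=1$ and only one robot is red, so $J$ counts the active robots.) Hence $J^\star\ge g_b(n-\alpha)\ge\alpha$, and the ratio is at most
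\[
\frac{g_a(n-\alpha)}{g_b(n-\alpha)}+\epsilon.
\]
The cases $n-\alpha=\alpha+1$ and $n-\alpha=\alpha$ are the two claims.\hfill$\blacksquare$

\end{document}
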